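# Counting the populations needed for universal approximation in low-rank recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network of rank $R$ whose connectivity is drawn from a mixture of Gaussians can approximate any $R$-dimensional dynamical system if it has enough populations. How many are enough has been an open question. Here we determine this number, up to a constant factor, for every rank $R\ge3$. Approximating all flows of smoothness $s$ to accuracy $\epsilon$ takes on the order of $\epsilon^{-R/s}/\log(1/\epsilon)$ populations. The upper bound keeps the rank equal to $R$ and uses zero-mean populations whose covariances are polynomial in $1/\epsilon$. The matching lower bound allows exponentially large means and covariances. The result extends to derivatives of the flow and to Sobolev classes. The optimal count is smaller than the one given by the theory of feed-forward networks, and no fitting method that depends continuously on the target can reach it.

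## 1 Introduction

Neural computations are often described through the dynamics of a few collective variables. Low-rank recurrent networks link this description to connectivity, because their rank fixes the number of such variables (Mastrogiuseppe and Ostojic, 2018). A second resource is the number of statistically distinct populations of neurons. Population structure supports flexible tasks (Dubreuil et al., 2022) and can emerge from learning (Schutzeichel et al., 2026).

Beiran et al. (2021) showed that a rank-$R$ network with sufficiently many Gaussian populations approximates any $R$-dimensional flow on a bounded domain. They pointed out that their theorem leaves the number of populations undetermined. To our knowledge, the best available estimate comes from feed-forward networks. A hidden unit is a population with zero variance, so $O(\epsilon^{-R/s})$ populations give accuracy $\epsilon$ for flows with $s$ derivatives (Mhaskar, 1996). Feed-forward lower bounds do not transfer, since one Gaussian population contains a continuum of different units.

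In this work we find the exact order of the number of populations for $R\ge3$. We establish three properties: (i) $O(\epsilon^{-R/s}/\log(1/\epsilon))$ populations suffice, with no increase in rank; (ii) this order cannot be lowered, even with exponentially large connectivity statistics; (iii) the optimal mixtures keep their accuracy when sampled with polynomially many neurons. We first state these results and then describe the mechanism behind the logarithmic gain. Complete proofs are given in the appendices.

## 2 Model class: low-rank networks with Gaussian populations

We study $N$ rate units with transfer function $\phi=\tanh$, a constant input, and connectivity of rank $R$:
$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i,\qquad J_{ij}=\frac1N\,m_i\cdot n_j,\qquad m_i,n_i\in\mathbb R^R .$$
Activity converges to the invariant subspace $x_i=m_i\cdot\kappa+I_i$. There the collective variables $\kappa\in\mathbb R^R$ obey
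$$\dot\kappa=-\kappa+F_N(\kappa),\qquad F_N(\kappa)=\frac1N\sum_i n_i\,\phi(m_i\cdot\kappa+I_i).$$

The loadings $(m_i,n_i,I_i)$ are independent samples from a mixture of $P$ possibly degenerate Gaussians with weights $\alpha_p$. As $N\to\infty$, $F_N$ tends to $F(\kappa)=E[n\,\phi(m\cdot\kappa+I)]$. Write $\langle g\rangle(\mu,\Delta)$ for the average of $g$ over a Gaussian of mean $\mu$ and variance $\Delta$. Stein's lemma gives
$$F(\kappa)=\sum_{p=1}^P\alpha_p\Big[E_p[n]\,\langle\phi\rangle(\mu_p,\Delta_p)+\mathrm{Cov}_p(n,\,m\cdot\kappa+I)\,\langle\phi'\rangle(\mu_p,\Delta_p)\Big],\tag{1}$$
where $\mu_p(\kappa)$ and $\Delta_p(\kappa)$ are the mean and variance of $m\cdot\kappa+I$ in population $p$.

We call a mixture *normalized* if the second-moment matrix of $(m,I)$ is the identity and that of $n$ is diagonal. This is the usual orthogonality of patterns across the whole network. Beiran et al. also simplify $\Delta_p$ by omitting correlations among the components of $(m,I)$ within a population. We keep the full covariance matrices. Our upper bound uses these correlations, and our lower bound holds with or without them.

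## 3 Number of populations required for universal approximation

### 3.1 Targets and accuracy

We approximate systems $\dot\kappa=G(\kappa)$ on $Q_0=[-1,1]^R$. Fix
$$k\in\{0,1,2,\dots\},\qquad 2\le q\le\infty,\qquad s>k+2R/q .$$
The targets form the unit ball of the Sobolev space $W^{s,q}(Q_0;\mathbb R^R)$. For $q=\infty$ this is the Hölder class, and every $s>k$ is allowed. The basic case is $k=0$, $q=\infty$.

Let $P(\epsilon,B)$ be the least $P$ with the following property. Every target $G$ admits a rank-$R$ mixture of at most $P$ populations, with all means and covariances at most $B$ in absolute value, such that
$$\|-\kappa+F-G\|_{C^k(Q_0)}\le\epsilon .\tag{2}$$

### 3.2 Matching upper and lower bounds

**Theorem.** *There are positive constants $c,C,A,\epsilon_0$, depending only on $R,s,q,k$, such that the following holds for $0<\epsilon<\epsilon_0$.*

*(a) If $R\ge3$, then*
$$P(\epsilon,\epsilon^{-A})\le C\,\frac{\epsilon^{-R/(s-k)}}{\log(1/\epsilon)} .$$
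*The mixtures can be taken normalized, with all means equal to zero. For $R\le2$ the same statement holds without the logarithm.*

*(b) For every $R\ge1$ and $B\ge3$,*
$$P(\epsilon,B)\ge c\,\frac{\epsilon^{-R/(s-k)}}{\log(1/\epsilon)+\log\log B}.$$

*In particular, for $R\ge3$ and $\epsilon^{-A}\le B\le\exp(\epsilon^{-A})$,*
$$P(\epsilon,B)\asymp\frac{\epsilon^{-R/(s-k)}}{\log(1/\epsilon)} .$$

In this range, the worst-case error with $P$ populations therefore has exact order $(P\log P)^{-(s-k)/R}$. Part (a) is proved in Appendices A–C and part (b) in Appendix D.

### 3.3 Finite-size networks

Consider a mixture from part (a). All moments of a given order of its loadings are polynomial in $1/\epsilon$, and all derivatives of $\phi$ are bounded. Sobolev embedding and independence of the neurons give
$$E\|F_N-F\|^2_{C^k(Q_0)}\le C\,E\|F_N-F\|^2_{H^{k+R}(Q_0)}\le \epsilon^{-C'}/N .$$
By Markov's inequality, a network of $N\ge\epsilon^{-C'-3}$ sampled neurons has error at most $2\epsilon$ with probability at least $1-\epsilon$.

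If $G$ is Lipschitz, Grönwall's inequality then bounds the distance between trajectories with a common starting point by $2\epsilon t\exp(t\,\mathrm{Lip}\,G)$, as long as both stay in $Q_0$. If $k\ge1$, each hyperbolic fixed point or limit cycle of $G$ in the interior of $Q_0$ persists in the network for small $\epsilon$, with the same stability.

## 4 Approximating flows with elongated gain profiles

This section outlines the construction behind part (a).

**Populations as localized profiles.** A zero-mean population with large variance is saturated except near an ellipsoid in collective space. Its covariance sets the position, shape and orientation of that ellipsoid. A fixed number of such populations reproduces an *atom*
$$c\,\Psi(M\kappa+b),\qquad \Psi(x)=(1+|x|^2)^{-a},\tag{3}$$
where $M$ is an $R\times R$ matrix and $a$ is a fixed large half-integer (Appendix A). It is therefore enough to count atoms.

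**Redundant orientations.** Rescale so that the finest detail to be resolved has unit size and the domain has size $L$. Tiling the domain with round atoms takes $L^R$ of them. We use instead *needles* of length $L$ and unit width. There are about $L^{2R-2}$ distinguishable needles, which exceeds $L^R$ by a power of $L$ exactly when $R\ge3$. Selecting a needle can then convey of order $\log L$ bits about the target.

**Random thinning.** Selection helps only if some needles overlap unusually strongly with the target, and an arbitrary target offers no such guarantee. We therefore cut the target into blocks of size $\ell=L^{1/30}$, keep each block with a small probability $\theta$, and multiply the retained blocks by $1/\theta$.

The difference between the target and this thinned copy is a sum of independent, centered blocks. A needle crosses many blocks, so large overlaps now occur by chance. This allows us to approximate the difference with $O(L^R/\log L)$ needles (Appendix B).

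**Recursion.** The thinned copy is a problem of the same kind on smaller blocks. Its volume is multiplied by $\theta$, its amplitude by $1/\theta$, and the available logarithm by $1/30$. We measure cost by volume times amplitude to a power $\gamma<1$, divided by the logarithm of the block size. The cost of the thinned copy is then smaller by a factor of order $\theta^{1-\gamma}$. The other remainders also contract, so the numbers of atoms form a geometric series and the full logarithmic gain survives (Appendix C).

## 5 Discussion

We have determined, up to a constant factor, how many Gaussian populations a network of rank $R\ge3$ needs to approximate smooth $R$-dimensional dynamics. This makes the bounded-domain approximation theorem of Beiran et al. (2021) quantitative and sharp.

For one-hidden-layer networks with standard transfer functions, the classical error with $P$ units is $O(P^{-s/R})$ (Mhaskar, 1996). Recent work reaches this order with prescribed or random hidden weights (Li et al., 2026; Fu and Wang, 2026). Lower bounds of order $(P\log P)^{-s/R}$ go back to Maiorov and Meir (2000), and Mao et al. (2024) describe the logarithmic gap as an open problem for powers of the ReLU. Shifts and dilates of radial kernels also give $P^{-s/R}$ (Kyriazis and Petrushev, 2002; Hamm and Ledford, 2016). Faster rates are known with specially designed transfer functions (Maiorov and Pinkus, 1999) or with depth, where logarithmic gains occur as well (Shen et al., 2022; Nagler, 2026). Here the gap closes for a single layer of Gaussian populations of tanh units, and the lower bound gives the true order.

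Several of our tools are classical. The needle representation is a form of filtered back-projection (Natterer, 1986), the reweighting uses Riesz products, and the sampling step is Maurey's argument (Pisier, 1981; Barron, 1993). Gaining a logarithm by selection from a redundant dictionary is the principle of sparse regression codes (Venkataramanan et al., 2014), whose dictionaries are random. Erb et al. (2019) used elongated Gaussians to approximate anisotropic targets. The lower bound follows the sign-counting approach of Warren (1968) and Maiorov and Meir (2000).

The theorem also bears on fitting algorithms. Any method that chooses $O(P)$ parameters continuously from the target has worst-case uniform error at least $cP^{-s/R}$ on the Hölder class (DeVore et al., 1989). This includes regression on the statistics of $n$ with the other statistics held fixed. Such methods miss the optimal number of populations by an unbounded factor.

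Some questions remain. For $R\le2$ our bounds differ by one logarithm. We do not know whether the gain persists without within-population correlations of $(m,I)$, or whether statistics larger than $\exp(\mathrm{poly}(1/\epsilon))$ would help. Our constants are large, and the construction is not intended as a practical algorithm.

## Appendix A: Building atoms from zero-mean populations

In this appendix, "polynomial" means bounded by a fixed power of $1/\epsilon$.

**Lemma 1.** *Suppose the components of a vector field are sums of atoms (3), with $P_0$ atoms in total. Suppose $P_0$ and all $|c|$ and $\|M\|$ are polynomial. Then the field is within $\epsilon$ in $C^k(Q_0)$ of the field $F$ of a normalized mixture of at most $CP_0+1$ zero-mean populations with polynomial covariances.*

*Proof.* We have $|\partial^\alpha\Psi|\le C_\alpha\Psi$. Atoms with $|b|$ above a sufficiently large polynomial threshold thus contribute at most $\epsilon/2$ in total on $Q_0$, and we discard them.

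For a remaining atom, let $(z_0,z)$ be standard Gaussian in $\mathbb R^{1+R}$. For $\lambda,\tau\ge1$, set
$$m=\lambda M^Tz,\qquad I=\lambda(b\cdot z+\sqrt\tau\, z_0).$$
Stein's lemma gives
$$E[z_0\phi(m\cdot\kappa+I)]=\sqrt\tau\;h_\lambda(\tau+|M\kappa+b|^2),\qquad h_\lambda(D)=\frac1{\sqrt{2\pi D}}\int\phi'(v)\exp\Big(-\frac{v^2}{2\lambda^2D}\Big)dv .$$
Since $\int\phi'=2$ and $\int v^2\phi'<\infty$, the function $h_\lambda(D)-\sqrt{2/(\pi D)}$ and each of its derivatives are $O(\lambda^{-2})$, uniformly on $D\ge1$.

Write $a=d+\frac12$. The $d$-th forward difference quotient of $h_\lambda$ with step $1/\lambda$ is an average of $h_\lambda^{(d)}$ over $[D,D+d/\lambda]$. It therefore differs from a fixed nonzero multiple of $D^{-a}$ by $O(1/\lambda)$ in $C^k[1,\infty)$.

Take $d+1$ populations with $\tau=1+i/\lambda$, $0\le i\le d$. Let the relevant component of $n$ be the appropriate multiple of $z_0$, and let its other components vanish. The sum of their fields reproduces the atom in $C^k(Q_0)$ with error at most $C|c|(1+\|M\|+|b|)^{2k}/\lambda$. A polynomial $\lambda$ makes the total error at most $\epsilon/2$.

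Give all these populations the same weight $\alpha_*$ and divide their loadings $n$ by $\alpha_*$. With $1/\alpha_*$ a large polynomial, their total weight is at most $1/2$, and their contribution to the second-moment matrix of $(m,I)$ is below the identity. Assign the remaining weight to one zero-mean population in which $n$ is independent of $(m,I)$. It contributes nothing to $F$. Choose its covariances to complete the second-moment matrix of $(m,I)$ to the identity, and that of $n$ to a multiple of the identity. ∎

## Appendix B: One step of the approximation

### B.1 Norms and cost

Functions in this appendix are scalar and defined on $\mathbb R^R$. Fix $\gamma\in(0,1)$ and an integer $r$ with $(r-k)\gamma>R$. Put $\beta=(R+1)/\gamma$, and fix any half-integer $a\ge\beta+R+1$. For $L\ge1$, define
$$w_L(x)=(1+|x|/L)^\beta,\qquad V_L=\frac{L^R}{1+\log L},\qquad \|f\|_L^2=L^{-R}\sum_{|\alpha|\le r}\int|\partial^\alpha f|^2w_L^2 .$$
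The *cost* of $f$ at block size $L$, and its version at resolution $h>0$, are
$$\mathcal C_L(f)=V_L\sum_Q\big(L^{-R/2}\|f\|_{H^r(Q)}\big)^\gamma,\qquad \mathcal C_{h,L}(f)=\max(1,h^{-k})^\gamma\,\mathcal C_L\big(f(h\,\cdot)\big).$$
Here $Q$ runs over the cubes of the grid $L\mathbb Z^R$. Costs are countably subadditive and homogeneous of degree $\gamma$. Translation changes them by a factor of at most $2^R$. Moreover,
$$\|f\|_{C^k}^\gamma\le C\,\mathcal C_{h,L}(f),\qquad \mathcal C_L(f)\le CV_L\|f\|_L^\gamma .\tag{4}$$
The first bound follows from Sobolev embedding and $V_LL^{-R\gamma/2}\ge c$. The second follows from $\beta\gamma>R$.

**Cells.** Fix a nonnegative $\psi\in C_c^\infty((-1,1)^R)$ with $\sum_{j\in\mathbb Z^R}\psi(\cdot-j)=1$. The *cells* of $f$ are the functions $\psi(\cdot-j)f$, and $\nu_j(f)$ denotes their $H^r$ norms. If $g$ is the sum of the cells indexed by a set $\mathcal J$, bounded overlap gives
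$$\|g\|_L^2\le CL^{-R}\sum_{j\in\mathcal J}w_L(j)^2\nu_j(f)^2\le C\|f\|_L^2 .$$
By Sobolev embedding, the derivatives of $g$ at $x$ up to order $k$ are bounded by $C\max\{\nu_j(f):j\in\mathcal J,\ |j-x|_\infty\le1\}$.

**Filters.** Let $\chi$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $\Pi_\Lambda$ be the Fourier multiplier $\chi(\xi/\Lambda)$. For $\Lambda\ge2$,
$$\big\|(u-\Pi_\Lambda u)(\cdot/\Lambda)\big\|_{\Lambda L}\le C\Lambda^{-r}\|u\|_L,\qquad \big\|(\Pi_{1/\Lambda}u)(\Lambda\,\cdot)\big\|_{L/\Lambda}\le C\|u\|_L,\tag{5}$$
where the second bound requires $L\ge\Lambda$, and $C$ is independent of $\Lambda$ and $L$.

Both bounds use Minkowski's inequality and $w_L(x+y)\le w_L(x)w_L(y)$. For the first, the kernel of $\Pi_\Lambda$ has integral one and vanishing higher moments. Taylor's formula then gives $\|w_L\partial^\alpha(u-\Pi_\Lambda u)\|_2\le C\Lambda^{|\alpha|-r}L^{R/2}\|u\|_L$ for $|\alpha|\le r$. For the second, the kernel of $\Lambda^{|\alpha|}\partial^\alpha\Pi_{1/\Lambda}$ is bounded in $L^1(w_L\,dx)$.

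### B.2 Statement

**Lemma 2.** *Let $R\ge3$ and $\eta>0$. There are constants $\Lambda\ge2$ and $C_\eta$ with the following property. For $L\ge1$, let $(h_i,L_i)$, $1\le i\le5$, be the pairs*
$$(1,1),\quad(1,L^{1/30}),\quad(1/\Lambda,\Lambda L),\quad(\Lambda,\max(1,L/\Lambda)),\quad(1,L).$$
*For every $\delta>0$ and every $f$ supported in $[-L,L]^R$ with $\|f\|_L\le1$, we can write $f=v+f_0+f_1+\dots+f_5$, where*

1. *$v$ is a sum of at most $C_\eta\delta^{-\gamma}V_L$ atoms with $|c|\le C_\eta$ and $\|M\|\le1$;*
2. *$|\partial^\alpha f_0|\le\delta/w_L$ for $|\alpha|\le k$;*
3. *$\mathcal C_{h_i,L_i}(f_i)\le\eta V_L$ for $1\le i\le5$.*

### B.3 Proof

We choose four constants in order: $\theta$ small, then $\Lambda$, $K$ and $L_0$ large. Steps 1–6 treat $L\ge L_0$. In Steps 1–3, $C$ is independent of all four constants. In Steps 4–6 it may depend on $\theta$ and $\Lambda$, but not on $K$ or $L_0$. Any piece not mentioned in a given case is zero.

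**Step 1: removing peaks.** Let $f_1$ be the sum of the cells with $\nu_j(f)>\log^2L$. Since $\sum_j\nu_j(f)^2\le CL^R$,
$$\mathcal C_1(f_1)\le C(\log L)^{-2(2-\gamma)}L^R\le\eta V_L .$$
The remainder $f'=f-f_1$ is supported in $[-L,L]^R$, with $\|f'\|_L\le C$ and $\|f'\|_{C^k}\le C\log^2L$. If $\delta\ge\log^3L$, we take $f_0=f'$ and are done. From now on, $\delta<\log^3L$.

**Step 2: thinning.** Put $\ell=L^{1/30}$ and $z_j=\psi(\cdot/\ell-j)f'$. At most $C(L/\ell)^R$ of these functions are nonzero, and $\sum_j\|z_j\|_{H^r}^2\le CL^R$. Hölder's inequality gives
$$\sum_j\mathcal C_\ell(z_j)\le CV_\ell(L/\ell)^R\le CV_L .$$
Let the $\zeta_j$ be independent, equal to $1-1/\theta$ with probability $\theta$ and to $1$ otherwise. They are centered, with $|\zeta_j|\le1/\theta$ and $E\zeta_j^2\le1/\theta$. Set
$$u=\sum_j\zeta_jz_j,\qquad f_2=f'-u=\sum_j(1-\zeta_j)z_j .$$
Subadditivity gives $E\,\mathcal C_\ell(f_2)\le C\theta^{1-\gamma}V_L$. Fix $\theta$ so that this is at most $\eta V_L/6$. For every outcome, $\|u\|_L\le C/\theta$.

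**Step 3: restricting frequencies.** Let $f_3=u-\Pi_\Lambda u$ and $f_4=\Pi_{1/\Lambda}u$. For $L\ge\Lambda^2$, (4) and (5) give
$$\mathcal C_{1/\Lambda,\Lambda L}(f_3)\le C\theta^{-\gamma}\Lambda^{R-(r-k)\gamma}V_L,\qquad \mathcal C_{\Lambda,L/\Lambda}(f_4)\le C\theta^{-\gamma}\Lambda^{-R}V_L .$$
The first bound holds for all $L\ge1$. Fix $\Lambda$ so that both are at most $\eta V_L$. It remains to treat $u_0=(\Pi_\Lambda-\Pi_{1/\Lambda})u$, whose spectrum lies in the annulus $1/\Lambda\le|\xi|\le2\Lambda$.

**Step 4: an integral over needles.** Let $d\omega$ be the uniform probability on the unit sphere. For $e=(\omega,y)$ with $y\in\mathbb R^R$, put $de=d\omega\,dy$ and
$$D_\omega=\mathrm{Id}+(L-1)\omega\omega^T,\qquad g_e(x)=\Psi\big(D_\omega^{-1}(x-y)\big).$$
Let $\varrho(\tau)=(1-|\tau|)_+$, so that $\hat\varrho\ge0$. Define the radial function
$$S(\xi)=L\int\hat\Psi(D_\omega\xi)\,\hat\varrho(L\,\omega\cdot\xi)\,d\omega .$$

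On the annulus, $S$ is bounded below and all its derivatives are bounded, uniformly in $L$. To see this, recall that $\hat\Psi(\xi)$ is a positive multiple of $|\xi|^{a-R/2}\mathsf K_{a-R/2}(|\xi|)$, where $\mathsf K$ is the modified Bessel function. It is positive, and all its derivatives are $O(\exp(-|\xi|/2))$ on $|\xi|\ge1/\Lambda$.

Write $\xi=\rho\xi_0$ with $|\xi_0|=1$. Then $|D_\omega\xi_0|\ge\max(1,L|\omega\cdot\xi_0|)$, so each $\rho$-derivative of the integrand is $O(\exp(-L|\omega\cdot\xi_0|/4\Lambda))$. The variable $\omega\cdot\xi_0$ has a bounded density, which gives the upper bounds. The directions with $|\omega\cdot\xi_0|\le1/(2\Lambda L)$ give the lower bound.

Consequently the kernel $H$ defined by $\hat H(\xi)=[\chi(\xi/\Lambda)-\chi(\Lambda\xi)]/S(\xi)$ is a Schwartz function, uniformly in $L$. Set
$$X_j(e)=L^{-1/2}\int\varrho(\tau/L)\,(H*z_j)(y+\tau\omega)\,d\tau,\qquad X=\sum_j\zeta_jX_j .$$
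The Fourier transform of $X_j$ in $y$ is $L^{1/2}\hat\varrho(L\omega\cdot\xi)\hat H\hat z_j$. The definition of $S$ and Plancherel's theorem therefore give
$$u_0=L^{-1/2}\int X(e)\,g_e\,de,\qquad \sum_j\int X_j^2\,de\le C\sum_j\|z_j\|_2^2\le CL^R .\tag{6}$$
The inequality uses $L\int\hat\varrho(L\omega\cdot\xi)^2d\omega\le C$ on the annulus.

Let $\Omega=\{e:|y|_\infty\le3L\}$. Outside $\Omega$, the segment defining $X(e)$ stays at distance at least $|y|_\infty/3$ from the support of $u$. Hence $|X(e)|\le C_iL^{1/2}(\log^2L)|y|^{-i}$ there, for every $i$. Also $\|g_e\|_L\le Cw_L(y)$. Restricting the first integral in (6) to $\Omega$ thus changes it by at most $C/L$ in $\|\cdot\|_L$.

We next bound overlaps between needles. For every $i$,
$$|H*z_j(x)|\le C_i(\log^2L)\,(1+|x/\ell-j|)^{-i}.$$
It follows that $|X_j|\le CL^{-1/2}\ell\log^2L$. If $\angle$ denotes the angle between $\omega$ and $\omega'$, it also follows that
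$$\sum_j|X_j(e)X_j(e')|\le\frac{C\log^4L}{L}\int_{-L}^L\!\int_{-L}^L\Big(1+\frac{|y-y'+\tau\omega-\tau'\omega'|}{\ell}\Big)^{-3}d\tau\,d\tau'\le C\log^4L\;\min\Big(\ell,\frac{\ell^2}{L\sin\angle}\Big).$$
For the first term in the minimum, integrate in $\tau$ first. For the second, change variables to the plane spanned by $\omega$ and $\omega'$, with Jacobian $\sin\angle$.

Put $\sigma(e)^2=1+\sum_jX_j(e)^2$. Using also (6) and the Cauchy–Schwarz inequality, we obtain for $L\ge L_0$
$$\sigma\le\ell,\qquad\int_\Omega\sigma^2de\le CL^R,\qquad \Gamma(e,e'):=\frac{\sum_j|X_j(e)X_j(e')|}{\sigma(e)\sigma(e')}\le\min\Big(1,\frac{\ell^3}{L\sin\angle}\Big).\tag{7}$$

**Step 5: reweighting the needles.** Let $t=(\theta\log L/20)^{1/2}$, and define
$$Z_\pm=\prod_j\Big(1\pm\frac{t\zeta_jX_j}{\sigma}\Big),\qquad W=\frac{\sigma}{2t}(Z_+-Z_-),\qquad \overline W=\frac\sigma2(Z_++Z_-).$$
For $L\ge L_0$ we have $t\ge1$, and every factor is nonnegative. Hence
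$$|W|\le\overline W/t,\qquad E\,\overline W=\sigma .\tag{8}$$
The factor $1/t$ in (8) is the source of the logarithmic gain. We now show that $W$ can replace $X$.

Expand $Z_\pm$ in products of distinct $\zeta_j$, which are mutually orthogonal. Both $U=W-X$ and $U=\overline W-\sigma$ contain only products of degree at least two. For either choice, (7) and $\Gamma^2\le\Gamma^{3/2}$ give
$$|E\,U(e)U(e')|\le\sigma(e)\sigma(e')\sum_{i\ge2}\frac{(t^2\Gamma/\theta)^i}{i!}\le\ell^2L^{1/20}\,\Gamma^2\le L^{-6/5}(\sin\angle)^{-3/2}.$$
The last inequality uses $\frac1{15}+\frac1{20}-\frac{27}{20}<-\frac65$.

The angle has density proportional to $(\sin\angle)^{R-2}$, so $(\sin\angle)^{-3/2}$ is integrable because $R\ge3$. Also $\int g_e(x)^{1/2}dy=CL$. Hence, for any fixed $x$ and any deterministic function $h$ with $|h(e)|\le g_e(x)^{1/2}$,
$$E\Big|\int_\Omega U(e)h(e)\,de\Big|^2\le CL^{4/5}.\tag{9}$$

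Put $\varpi(x)=(1+|x|/L)^{-a}$. For $e\in\Omega$ and $|\alpha|\le r$,
$$|\partial^\alpha g_e|\le Cg_e\le C\varpi\,g_e^{1/2},\qquad \varpi w_L\le(1+|x|/L)^{-R-1}.\tag{10}$$
Define $\bar v=L^{-1/2}\int_\Omega Wg_e\,de$. Apply (9) and (10) to $U=W-X$, and add the truncation error from Step 4. This gives
$$E\|\bar v-u_0\|_L^2\le CL^{-1/5}.\tag{11}$$

We need one more consequence of (9). Define $Th(x)=L^{-1}\int_\Omega h(e)g_e(x)^{1/2}de$. Then $T1\le C$ and $\int Th\,dx=C\int_\Omega h\,de$. Using (9) with $U=\overline W-\sigma$, and then Cauchy–Schwarz and (7), we get
$$E(T\overline W)^2\le(T\sigma)^2+C,\qquad\int(T\sigma)^2dx\le C\int_\Omega\sigma^2de\le CL^R .\tag{12}$$

**Step 6: sampling.** Let $\lambda=K\min(1,1/\delta)$, so that $\log^{-3}L\le\lambda\le K\delta^{-\gamma}$. Given the $\zeta_j$, draw a Poisson process $\mathcal P$ on $\Omega$ with intensity $\lambda|W|/t$. Set
$$v=\frac{t}{\lambda\sqrt L}\sum_{e\in\mathcal P}\operatorname{sign}W(e)\;g_e .$$
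Its conditional mean is $\bar v$. For $L\ge L_0$, its coefficients are at most one and $t^2\le\lambda L$. By (7) and (8),
$$E|\mathcal P|\le\frac{\lambda}{t^2}\int_\Omega\sigma\,de\le C\lambda V_L .\tag{13}$$

Let $\tilde v=\bar v-v$. For $i=2,4$, the $i$-th conditional cumulant of $\partial^\alpha\tilde v(x)$ is
$$\Big(\frac t{\lambda\sqrt L}\Big)^i\,\frac\lambda t\int_\Omega|W|\,|\partial^\alpha g_e(x)|^i\,de\le C\lambda^{-i/2}\varpi(x)^i\,T\overline W(x),$$
by (8) and (10). The fourth central moment is the fourth cumulant plus three times the squared variance. So (12) gives
$$E|\partial^\alpha\tilde v|^i\le C\lambda^{-i/2}\varpi^i\big(1+(T\sigma)^2\big),\qquad i=2,4 .$$
Multiply by $w_L^i$, integrate using (10) and (12), and apply Hölder's inequality on each cell. This yields
$$E\sum_j\big(w_L(j)\,\nu_j(\tilde v)\big)^i\le C\lambda^{-i/2}L^R,\qquad i=2,4 .\tag{14}$$

We have bounded the expectations of five nonnegative variables: $\mathcal C_\ell(f_2)$, those in (11) and (13), and the two in (14). By Markov's inequality, there is an outcome in which each is at most six times its bound. Fix it. Then $v$ and $f_2$ have the required properties.

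If $\delta\le1$, set $f_0=0$. Here $\lambda=K$, so (14) with $i=2$ gives $\|\tilde v\|_L^2\le C/K$.

If $\delta>1$, let $f_0$ be the sum of the cells of $\tilde v$ with $w_L(j)\nu_j(\tilde v)\le c_1\delta$. Take $c_1$ small enough for property 2 to hold. Applying (14) with $i=4$ to the other cells gives
$$\|\tilde v-f_0\|_L^2\le C\delta^{-2}\lambda^{-2}=C/K^2 .$$

In both cases put $f_5=(u_0-\bar v)+(\tilde v-f_0)$, so that $u_0=v+f_0+f_5$. By (4) and (11),
$$\mathcal C_L(f_5)\le C\big(K^{-1/2}+L^{-1/10}\big)^\gamma V_L\le\eta V_L$$
once $K$ and $L_0$ are large.

**Step 7: small blocks.** Let $L<L_0$, and allow constants to depend on $L_0$. If $\delta$ exceeds a suitable constant, take $f_0=f$. Otherwise any bounded number of atoms is permitted. Set $f_3=f-\Pi_\Lambda f$, which satisfies property 3 by the first bound in Step 3.

Write $\Pi_\Lambda f=\Psi*z$, where $\hat z=\chi(\cdot/\Lambda)\hat f/\hat\Psi$. The function $\hat\Psi$ is positive and of class $C^{2a-R-1}$. Hence $|z(y)|\le C(1+|y|)^{-\beta-R-1}$, uniformly in $f$. The map $y\mapsto\Psi(\cdot-y)$ is continuous for the weighted norm at block size one, with norm at most $C(1+|y|)^\beta$. That norm dominates $\|\cdot\|_L$.

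Truncate $\int z(y)\Psi(\cdot-y)dy$ to a large cube, and freeze $\Psi(\cdot-y)$ on small subcubes. This gives a sum $v$ of boundedly many atoms with bounded coefficients, and $f_5=\Pi_\Lambda f-v$ has $\|f_5\|_L$ as small as required. Now (4) gives property 3. ∎

## Appendix C: Recursion and proof of the upper bound

**Lemma 3.** *Let $R\ge3$, $\delta>0$ and $Y=\delta^{-\gamma}\mathcal C_L(f)<\infty$. There is a sum $v$ of at most $CY$ atoms with $\|f-v\|_{C^k(\mathbb R^R)}\le C\delta$. Its atoms satisfy $|c|/\delta,\ \|M\|\le C(1+Y)^C$. The constants do not depend on $L$.*

*Proof.* We first extend Lemma 2 to any function $g$ of finite cost. The partition $\psi(\cdot/L-j)$ writes $g=\sum_jg^{(j)}(\cdot-Lj)$, where each $g^{(j)}$ is supported in $[-L,L]^R$ and
$$V_L\sum_j\|g^{(j)}\|_L^\gamma\le C\,\mathcal C_L(g).$$
Let $C_2$ bound $\sum_jw_L(x-Lj)^{-1}$ for all $x$ and $L$. Given $\delta'>0$, apply Lemma 2 to each nonzero $g^{(j)}/\|g^{(j)}\|_L$ with tolerance $\delta'/(C_2\|g^{(j)}\|_L)$. Then add the pieces of each type. Choosing $\eta$ small, we obtain:

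- at most $C\delta'^{-\gamma}\mathcal C_L(g)$ atoms, with $|c|\le C\mathcal C_L(g)^{1/\gamma}$ and $\|M\|\le1$;
- an error of $C^k$ norm at most $\delta'$;
- five remainders $g_i$ with $\mathcal C_{h_i,L_i}(g_i)\le\mathcal C_L(g)/100$.

The same holds with $\mathcal C_{h,L}$ in place of $\mathcal C_L$, with remainders labelled $(hh_i,L_i)$ and with $\|M\|\le1/h$. Indeed, apply the statement to $g(h\,\cdot)$ with tolerance $\delta'/\max(1,h^{-k})$, and use that $h\mapsto\max(1,h^{-k})$ is submultiplicative.

By homogeneity assume $\delta=1$. Apply this step to $f$, then to its remainders, and so on, with tolerance $10^{-i}$ at depth $i$. There are $5^i$ functions at depth $i$, each of cost at most $100^{-i}Y$. The number of atoms is therefore at most
$$C\sum_{i\ge0}5^i\,10^{i\gamma}\,100^{-i}\,Y\le2CY,$$
and the errors sum to at most $\sum_i2^{-i}=2$.

Stop at the first depth $i_*$ with $20^{i_*}\ge Y$. Each remaining function has cost at most $5^{-i_*}$, so by (4) its $C^k$ norm is at most $C5^{-i_*}$. Discarding all of them adds an error of at most $C$. Every resolution used is at least $\Lambda^{-i_*}$, which gives the bound on $\|M\|$. ∎

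**Proof of part (a).** Let $f$ be a component of $G(\kappa)+\kappa$. Extend $f$ boundedly to $W^{s,q}(\mathbb R^R)$, take its Littlewood–Paley decomposition (Triebel, 1983), and multiply by a fixed cutoff. This gives $f=\sum_{j\ge0}f_j$ on $Q_0$, with $f_j$ supported in $[-2,2]^R$ and
$$\|\partial^\alpha f_j\|_q\le C_\alpha2^{j(|\alpha|-s)} .$$

Put $g_j=f_j(2^{-j}\cdot)$ and $\bar s=s-k$. Choose $\rho>0$ with $\bar s-\rho>2R/q$. For an integer $J\ge1$, set
$$\delta_j=2^{-jk-J\bar s-\rho|j-J|}.$$
Approximating each $g_j$ within $C\delta_j$ in $C^k$ approximates $f$ within $C\sum_j2^{jk}\delta_j\le C2^{-J\bar s}$. We use Lemma 3 with $L=2^j$ and two values of $\gamma$, taking $a$ large enough for both.

*Levels $j\le J$.* Choose $\gamma$ with $(\bar s+\rho)\gamma<R$. Since $q\ge2$, we have $\|g_j\|_L\le C2^{-js}$. By (4) and Lemma 3, level $j$ needs at most
$$C\,\frac{2^{jR}}{j+1}\,2^{(J-j)(\bar s+\rho)\gamma}$$
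atoms. These bounds sum to at most $C2^{JR}/J$.

*Levels $j>J$.* If $q=\infty$, then $\|g_j\|_{C^k}\le C\delta_j$ and no atoms are needed. Otherwise choose $\gamma<1$ with $(\bar s-\rho)q\gamma>2R$. Discard the cells of $g_j$ with norm at most $\delta_j$, which costs an error $C\delta_j$. Since $\sum_i\nu_i(g_j)^q\le C2^{jR-jsq}$, the sum $g_j'$ of the other cells satisfies
$$\|g_j'\|_L\le C\delta_j\,(2^{-js}/\delta_j)^{q/2}=C\delta_j\,2^{-(j-J)(\bar s-\rho)q/2}.$$
Level $j$ thus needs at most
$$C\,\frac{2^{jR}}{j}\,2^{-(j-J)(\bar s-\rho)q\gamma/2}$$
atoms. These bounds also sum to at most $C2^{JR}/J$. They fall below one for $j>CJ$, so only levels $j\le CJ$ use atoms.

Altogether we use at most $C2^{JR}/J$ atoms, with $|c|,\|M\|\le2^{CJ}$. Take the least $J$ for which the error is at most $\epsilon/2$, and apply Lemma 1 with accuracy $\epsilon/2$. This proves part (a) for $R\ge3$.

For $R\le2$, use only Step 7 with $L=1$, which is valid in every dimension. Hölder's inequality gives $\mathcal C_1(g)\le CL^R\|g\|_L^\gamma$ for all $L\ge1$. Together with (5), this allows $f_3$ to be labelled $(1/\Lambda,1)$, so Lemma 3 holds for $L=1$. Using the same inequality in place of (4) gives the counts above without their denominators. ∎

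## Appendix D: Proof of the lower bound

We first replace the Gaussian averages in (1) by piecewise polynomials.

**Lemma 4.** *For each integer $T\ge1$, the set $\mathbb R\times[0,2^T]$ can be partitioned into at most $CT^2$ possibly unbounded rectangles. On each rectangle, $\langle\phi\rangle$ and $\langle\phi'\rangle$ are within $C2^{-T}$ of polynomials in $(\mu,\Delta)$ of degree at most $CT$.*

*Proof.* Let $g$ be $\phi$ or $\phi'$. The derivative $\partial_\Delta\langle g\rangle=\frac12\langle g''\rangle$ is bounded. For $\Delta\le2^{-T}$, we may therefore use the approximation at $\Delta=2^{-T}$.

Cover $[2^{-T},2^T]$ by $O(T)$ intervals $|\Delta-\Delta_0|\le\Delta_0/4$. Fix one, and put $\rho=\max(1,\sqrt{\Delta_0})$. On each half-line $\pm\mu\ge CT\rho$, the function $\langle g\rangle$ is within $C2^{-T}$ of a constant. This follows from Gaussian tail bounds and the exponential convergence of $g$ at infinity. Cover the remaining values of $\mu$ by $O(T)$ intervals $|\mu-\mu_0|\le\rho/2$.

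On the complex polydisc $|\mu-\mu_0|<\rho$, $|\Delta-\Delta_0|<\Delta_0/2$, the function $\langle g\rangle$ is holomorphic and bounded by an absolute constant. Indeed, there $\operatorname{Re}(1/\Delta)\ge2/(3\Delta_0)$ and $|1/\Delta|\le2/\Delta_0$, and we may use one of the formulas
$$\int g(\mu+v)\,\frac{\exp(-v^2/2\Delta)}{\sqrt{2\pi\Delta}}\,dv,\qquad\int g(v)\,\frac{\exp(-(v-\mu)^2/2\Delta)}{\sqrt{2\pi\Delta}}\,dv .$$
The first applies when $\Delta_0\le1$, since $g$ is bounded and holomorphic on $|\operatorname{Im}\mu|\le1$. The second applies when $\Delta_0>1$, since then $\operatorname{Re}[(v-\mu)^2/\Delta]\ge c(v-\mu_0)^2/\Delta_0-C$.

By Cauchy's estimates, a Taylor polynomial of degree $CT$ has error at most $C2^{-T}$ on the polydisc of half the radii. Trimming overlaps gives the partition. ∎

We also use Warren's theorem in the following form: $n$ real polynomials of degree at most $D\ge1$ in $d$ variables take at most $(CDn)^d$ sign vectors in $\{-,0,+\}^n$, where $C$ is absolute (Warren, 1968; Goldberg and Jerrum, 1995).

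**A family of targets.** Fix a smooth function $\psi_0$ with $\psi_0(0)=1$, supported in the ball of radius $1/(2k+2)$. Let $\kappa_1,\dots,\kappa_H$ be the $H=\nu^R$ points of $\nu^{-1}\{0,\dots,\nu-1\}^R$. For $\omega\in\{\pm1\}^H$, let $G_\omega$ have first component
$$c_0\,\nu^{-s}\sum_j\omega_j\,\psi_0\big(\nu(\kappa-\kappa_j)\big)$$
and all other components zero. Its derivatives of order $i$ are $O(c_0\nu^{i-s})$. By interpolation, every $G_\omega$ lies in the unit ball of $W^{s,q}$ for a small fixed $c_0$.

Let $\mathcal D_j$ be the $k$-th forward difference of the first component at $\kappa_j$, along the first axis, with step $1/((k+1)\nu)$. Then
$$\mathcal D_jG_\omega=(-1)^k\omega_j\,c_0\nu^{-s}.$$
Choose the largest integer $\nu$ with $\epsilon\le c_0\nu^{k-s}/3$, so that $H\asymp\epsilon^{-R/(s-k)}$. A network satisfying (2) for $G_\omega$ reproduces each of these differences within $\nu^{-k}\epsilon\le c_0\nu^{-s}/3$.

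**Counting sign vectors.** The first component of (1) is determined by a vector $\vartheta\in\mathbb R^d$ with $d\le CP$. Its entries are $\alpha_pE_p[n_1]$ and the coefficients of the polynomials $\mu_p(\kappa)$, $\Delta_p(\kappa)$ and $\alpha_p\mathrm{Cov}_p(n_1,m\cdot\kappa+I)$.

If all statistics are bounded by $B$, then $\Delta_p\le CB$ on $Q_0$. Take $T=\lceil C_1\log(B/\epsilon)\rceil$ with $C_1$ large, and replace the Gaussian averages by those of Lemma 4. This changes the field by at most $CB2^{-T}$, and hence each difference by at most $c_0\nu^{-s}/3$.

Suppose that $P$ populations suffice for every $G_\omega$. Then the $H$ modified differences of $-\kappa+F$ take all $2^H$ strict sign vectors as $\vartheta$ varies.

These differences involve $(k+1)H$ evaluation points. At each point, $\mu_p$ and $\Delta_p$ are linear in $\vartheta$. The rectangles used for all points and populations are thus determined by the signs of at most $CHPT^2$ affine functions of $\vartheta$. For each fixed choice of rectangles, the modified differences are polynomials of degree at most $CT$ in $\vartheta$. Two applications of Warren's theorem give
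$$2^H\le(CHPT^2)^d\,(CHT)^d .$$

If $P\ge H$, the claimed bound is immediate. Otherwise, taking logarithms yields
$$H\le CP\log(HT)\le CP\big(\log(1/\epsilon)+\log\log B\big).$$
Since $H\asymp\epsilon^{-R/(s-k)}$, this proves part (b). ∎
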